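# On the smallest set of scalarizations characterizing nonemptiness and compactness of the solution set for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

### Abstract

We study a vector equilibrium problem on a closed convex set of finite dimension $n\ge1$. The bifunction is continuous, vanishes on the diagonal, is cone-convex in its second argument and has pseudomonotone linear scalarizations. Its values lie in a normed space ordered by a proper closed convex cone with interior. We prove that the solution set is nonempty and compact if and only if the same holds for the scalarized problems whose weights lie on faces of dimension at most $n-1$ of a base of the dual cone. For the componentwise order, these are the weights with at most $n$ nonzero entries. The usual asymptotic and coercivity conditions are not assumed, and both are shown to be equivalent to this property. If the feasible set is unbounded and the ordered space is separable, then not one of these weights can be omitted, even for monotone vector variational inequalities. Applications concern particular cones, problems with a potential part, stability and connectedness.

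Keywords: Vector equilibrium problem, nonemptiness and compactness, linear scalarization, skeleton of a convex set, asymptotic cone.

2020 MSC: 90C29, 90C33, 49J40.

## 1. Introduction

Let $K$ be a closed convex set of dimension $n\ge 1$ in a finite-dimensional space $X$. Let $C\ne Y$ be a closed convex cone in a real normed space $Y$, and fix $e\in\operatorname{int}C$. Given $h:K\times K\to Y$, the vector equilibrium problem asks for $\bar x\in K$ with

$$\text{(VEP)}\qquad h(\bar x,y)\notin-\operatorname{int}C,\quad\forall y\in K.$$

Let $C^*$ be the dual cone of $C$. The elements of its base $B=\{\lambda\in C^*:\lambda(e)=1\}$ will be called weights. Each weight gives a bifunction $h_\lambda=\lambda\circ h$ and the scalar problem of finding $\bar x\in K$ with

$$(\mathrm{EP}_\lambda)\qquad h_\lambda(\bar x,y)\ge0,\quad\forall y\in K.$$

We write $\bar X$ and $\bar X_\lambda$ for the two solution sets.

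A basic question is which scalar problems must be examined to decide whether $\bar X$ is nonempty and compact. In convex multiobjective optimization, Deng [3] showed that the individual objectives suffice. For pseudomonotone vector variational inequalities, Huang, Fang and Yang [9] gave a characterization that uses all weights and an asymptotic hypothesis. Fan, Jing and Zhong [6] removed that hypothesis by a connectedness argument. Related results for monotone problems are due to Yen and Yao [14] and Hieu [8].

For (VEP) with pseudomonotone scalarizations, Wang and Gao [12] proved that $\bar X$ is nonempty and compact if every $\bar X_\lambda$ is. They obtained the converse under an asymptotic condition $R_1=\{0\}$ or a coercivity condition (C). They also noted, referring to an example in [9], that finitely many weights do not suffice in general. The characterizations in [6, 9, 12] use the whole of $B$.

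In this paper we determine exactly which weights are needed. Let $B^{(n-1)}$ be the union of the faces of $B$ of dimension at most $n-1$. We keep the continuity, convexity and scalar pseudomonotonicity hypotheses of [12, Theorem 3.6], listed in Assumption 3.1, and prove the following.

1. The set $\bar X$ is nonempty and compact if and only if $\bar X_\lambda$ is nonempty and compact for every $\lambda\in B^{(n-1)}$. Both $R_1=\{0\}$ and (C) are equivalent to this property (Theorem 3.6).
2. If $K$ is unbounded and $Y$ is separable, then a set of weights can replace $B^{(n-1)}$ in this test, for all admissible $h$, if and only if it contains $B^{(n-1)}$ (Corollary 3.11).

For example, in two variables it is enough to combine the criteria two at a time, however many there are. If $\dim Y\le n$, then $B^{(n-1)}=B$, and the second result says that no reduction is possible on an unbounded set.

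Reductions to $n$ or $n+1$ criteria are known for a different question, the description of efficient sets in convex and quasiconvex optimization; see Ward [13] and Ehrgott and Nickel [5]. Our dimension count is in the spirit of those papers and of Dubins' theorem on extreme points of sections [4]. Here it is applied at infinity, to problems that have no objective function and may have no solution.

Section 2 collects the tools. Section 3 proves the characterization and its optimality, and Section 4 gives applications.

## 2. Notations and preliminaries

After translating $K$ and passing to its affine hull, we assume that $X=\mathbb R^n$ is Euclidean and $0\in\operatorname{int}K$. We put

$$K_r=\{x\in K:\|x\|\le r\},\qquad K^\infty=\{d:K+td\subseteq K,\ \forall t>0\}.$$

If $x_k\in K$, $\tau_k\to\infty$ and $x_k/\tau_k\to d$, then $d\in K^\infty$. The symbols $\operatorname{ri}$ and $\operatorname{rbd}$ denote the relative interior and relative boundary of a finite-dimensional convex set.

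The set $B$ carries the weak\* topology. It is nonempty, convex, compact and norm bounded, so $(\lambda,v)\mapsto\lambda(v)$ is continuous on $B\times Y$. A vector $v$ lies in $C$ exactly when $\lambda(v)\ge0$ for all $\lambda\in B$. Every weight is positive on $\operatorname{int}C$.

**Definition 2.1.** A mapping $\varphi$ from a convex set into $Y$ is *$C$-convex* if $\lambda\circ\varphi$ is convex for each $\lambda\in B$. The bifunction $h_\lambda$ is *pseudomonotone* if $h_\lambda(x,y)\ge0$ implies $h_\lambda(y,x)\le0$. The mapping $h$ is *$C$-monotone* if $h(x,y)+h(y,x)\in-C$ for all $x,y\in K$.

If $h$ is $C$-monotone, then every $h_\lambda$ is pseudomonotone.

**Definition 2.2.** For $\lambda\in B$, set

$$L(\lambda)=\{v\in Y^*:\lambda\pm\varepsilon v\in B\text{ for some }\varepsilon>0\},\qquad F(\lambda)=B\cap(\lambda+L(\lambda)).$$

Then $L(\lambda)$ is a linear subspace and $F(\lambda)$ is the smallest face of $B$ containing $\lambda$. The *$k$-skeleton* of $B$ is

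$$B^{(k)}=\{\lambda\in B:\dim L(\lambda)\le k\}.$$

Thus $B^{(0)}$ is the set of extreme points of $B$, which is nonempty by the Krein–Milman theorem. Skeletons need not be closed.

**Lemma 2.3.** *Let $\lambda\in B$.*

(i) *$F(\lambda)=\{\mu\in B:\lambda-\theta\mu\in C^*\text{ for some }\theta\in(0,1)\}$, and $B\setminus F(\lambda)$ is convex.*

(ii) *If $\dim L(\lambda)=m<\infty$, then $F(\lambda)$ is a compact convex set of dimension $m$ and $\lambda\in\operatorname{ri}F(\lambda)$. Moreover, $\dim L(\mu)<m$ for every $\mu\in\operatorname{rbd}F(\lambda)$.*

*Proof.* (i) For $\mu\in B$, the relation $\mu-\lambda\in L(\lambda)$ means that $\lambda-\varepsilon(\mu-\lambda)\in C^*$ for some $\varepsilon>0$. Taking $\theta=\varepsilon/(1+\varepsilon)$ gives the formula. If $\mu_1,\mu_2\in B$, $0<t<1$ and $\lambda-\theta(t\mu_1+(1-t)\mu_2)\in C^*$, then $\lambda-\theta t\mu_1\in C^*$. Hence the complement of $F(\lambda)$ in $B$ is convex.

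(ii) The set $F(\lambda)$ is closed in $B$. For small $\varepsilon$ it contains the points $\lambda\pm\varepsilon v_i$, where $v_1,\dots,v_m$ is a basis of $L(\lambda)$. This proves the first assertion.

Let $\mu\in F(\lambda)$, with $\theta$ as in (i). If $\mu\pm\varepsilon v\in B$, then $v(e)=0$ and

$$\lambda\pm\theta\varepsilon v=(\lambda-\theta\mu)+\theta(\mu\pm\varepsilon v)\in B.$$

So $L(\mu)\subseteq L(\lambda)$. Equality would give $F(\mu)=F(\lambda)$, and hence $\mu\in\operatorname{ri}F(\lambda)$. $\square$

The next lemma selects subgradients linearly in the weight. It is a form of a known scalarization rule for vector subdifferentials; compare Zowe [15].

**Lemma 2.4.** *Let $U\subseteq\mathbb R^n$ be open and convex, let $\varphi:U\to Y$ be $C$-convex, and let $P\subseteq B$ have finite-dimensional span $V$. Given $x\in U$, $\lambda\in P$ and $\xi\in\partial(\lambda\circ\varphi)(x)$, there is a linear map $T:V\to\mathbb R^n$ such that*

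$$T\lambda=\xi,\qquad T\mu\in\partial(\mu\circ\varphi)(x),\quad\forall\mu\in P.$$

*Proof.* Choose a basis $\mu_1,\dots,\mu_p$ of $V$ in $P$. The convex functions $\mu_i\circ\varphi$ are locally Lipschitz, and they are all differentiable outside a null set $N$. For $z\in U\setminus N$, the map $T_zv=\nabla(v\circ\varphi)(z)$ is linear on $V$. These maps are uniformly bounded for $z$ near $x$. Let $\mathcal T$ be the convex hull of all limits of sequences $T_{z_j}$ with $z_j\to x$ and $z_j\notin N$.

By [2, Proposition 2.2.7 and Theorem 2.5.1], a finite convex function $f$ on $U$ that is differentiable outside the null set $N$ satisfies

$$\partial f(x)=\operatorname{co}\{\lim\nabla f(z_j):z_j\to x,\ z_j\notin N\}.$$

Passing to subsequences along which $T_{z_j}$ converges, we obtain $\partial(\mu\circ\varphi)(x)=\{T\mu:T\in\mathcal T\}$ for every $\mu\in P$. Now take $T\in\mathcal T$ with $T\lambda=\xi$. $\square$

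We use the Fan–Browder fixed point theorem in the following form.

**Lemma 2.5** ([1]). *Let $D\subseteq\mathbb R^n$ be nonempty, compact and convex. Let $\Phi:D\to2^D$ have convex values, and let $\{y\in D:y'\in\Phi(y)\}$ be open in $D$ for each $y'\in D$. If $y\notin\Phi(y)$ for all $y\in D$, then $\Phi(y)=\emptyset$ for some $y\in D$.*

## 3. Characterizations of nonemptiness and compactness of the solution set

### 3.1. Scalarization of the asymptotic cone

The following are the hypotheses of [12, Theorem 3.6].

**Assumption 3.1.**

(i) $K$ is closed and convex, of dimension $n\ge1$.

(ii) $h$ is continuous, $h(x,x)=0$, and $h(x,\cdot)$ is $C$-convex for every $x\in K$.

(iii) $h_\lambda$ is pseudomonotone for every $\lambda\in B$.

Following [7, 12], we consider the cones

$$R_1=\{d\in K^\infty:h(y,y+td)\notin\operatorname{int}C,\ \forall y\in K,\ \forall t>0\},$$

$$R_1^\lambda=\{d\in K^\infty:h_\lambda(y,y+td)\le0,\ \forall y\in K,\ \forall t>0\}.$$

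For $D\subseteq K$, let $S_\lambda(D)=\{x\in D:h_\lambda(x,y)\ge0,\ \forall y\in D\}$. The next two lemmas are standard in substance, and Lemma 3.3(iii) is due to Flores-Bazán [7]. We prove them in the form needed below.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. Let $D\subseteq K$ be nonempty, closed and convex.*

(i) *A point $x\in K$ satisfies $h(x,y)\notin-\operatorname{int}C$ for all $y\in D$ if and only if $h_\lambda(x,\cdot)\ge0$ on $D$ for some $\lambda\in B$. In particular, $\bar X=\bigcup_{\lambda\in B}\bar X_\lambda$.*

(ii) *For each $\lambda\in B$, one has $S_\lambda(D)=\{x\in D:h_\lambda(y,x)\le0,\ \forall y\in D\}$. This set is closed and convex, and it is nonempty if $D$ is compact.*

*Proof.* (i) If the first property holds, the open convex set $h(x,D)+\operatorname{int}C$ misses $0$. Hence some $\lambda\in Y^*\setminus\{0\}$ satisfies $\lambda(h(x,y))+\lambda(c)\ge0$ for all $y\in D$ and $c\in\operatorname{int}C$. Replace $c$ by $tc$. Letting $t\to\infty$ gives $\lambda\in C^*$, and letting $t\to0$ gives $\lambda(h(x,y))\ge0$. Divide by $\lambda(e)>0$. The converse holds because weights are negative on $-\operatorname{int}C$.

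(ii) One inclusion is pseudomonotonicity. Conversely, let $x$ lie in the set on the right, let $y\in D$, and put $y_t=(1-t)x+ty$ for $0<t<1$. Then

$$0=h_\lambda(y_t,y_t)\le(1-t)h_\lambda(y_t,x)+th_\lambda(y_t,y)\le th_\lambda(y_t,y).$$

Dividing by $t$ and letting $t\to0$ gives $h_\lambda(x,y)\ge0$. The resulting formula shows that $S_\lambda(D)$ is closed and convex. For compact $D$, apply Lemma 2.5 to $\Phi(x)=\{y\in D:h_\lambda(x,y)<0\}$. $\square$

**Lemma 3.3.** *Suppose that Assumption 3.1 holds, and let $\lambda\in B$.*

(i) *If $d\in R_1^\lambda$, then $h_\lambda(y,x+td)\le h_\lambda(y,x)$ for all $x,y\in K$ and $t\ge0$.*

(ii) *Let $x_k\in K$, $\tau_k\to\infty$ and $x_k/\tau_k\to d$, and let $\lambda$ be a cluster point of a sequence $\lambda_k\in B$. Suppose that, for each $y\in\operatorname{int}K$, one has $h_{\lambda_k}(x_k,y)\ge0$ for all large $k$. Then $d\in R_1^\lambda$.*

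(iii) *$\bar X_\lambda$ is nonempty and compact if and only if $R_1^\lambda=\{0\}$.*

*Proof.* (i) For $\tau>t$, convexity and $h_\lambda(y,y+\tau d)\le0$ give

$$h_\lambda\Big(y,\big(1-\tfrac t\tau\big)x+\tfrac t\tau(y+\tau d)\Big)\le\big(1-\tfrac t\tau\big)h_\lambda(y,x).$$

Let $\tau\to\infty$.

(ii) We have $d\in K^\infty$. Fix $y\in\operatorname{int}K$ and $t>0$. The points $y_k=(1-t/\tau_k)y+(t/\tau_k)x_k$ tend to $y+td$. For large $k$, convexity and pseudomonotonicity give

$$h_{\lambda_k}(y,y_k)\le\frac t{\tau_k}h_{\lambda_k}(y,x_k)\le0.$$

Since $B$ is norm bounded and $h$ is continuous, $\limsup_k\lambda_k(h(y,y+td))\le0$. Therefore $h_\lambda(y,y+td)\le0$. By continuity, this extends to all $y\in K$.

(iii) Part (i) and Lemma 3.2(ii) give $\bar X_\lambda+R_1^\lambda\subseteq\bar X_\lambda$, which proves necessity.

Let $R_1^\lambda=\{0\}$ and choose $x_k\in S_\lambda(K_k)$. If this sequence were unbounded, (ii) applied to a subsequence with $\tau_k=\|x_k\|$ would give a unit vector in $R_1^\lambda$. So it has a cluster point, and this point lies in $\bar X_\lambda$. The same use of (ii) excludes unbounded sequences in the closed set $\bar X_\lambda$. $\square$

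We now fix a direction and let the weight vary. For $d\in K^\infty$, put

$$B_d=\{\lambda\in B:d\in R_1^\lambda\}.$$

This set is compact and convex, being the intersection of $B$ with weak\*-closed half-spaces. The following lemma is the main step.

**Lemma 3.4.** *Suppose that Assumption 3.1 holds and $d\in K^\infty\setminus\{0\}$. Let $P\subseteq B$ be a compact convex set of finite dimension $m$, and let $\lambda\in B_d\cap\operatorname{ri}P$.*

(i) *If $m\ge n$, then $B_d$ meets $\operatorname{rbd}P$.*

(ii) *If $m\ge n+1$, then $\lambda$ is not an extreme point of $B_d$.*

*Proof.* We truncate $K$ by sets that are long in the direction $d$. For $k\ge2$, put

$$E_k=\big(1-\tfrac1k\big)K_k,\qquad D_k=E_k+[0,k^2]d.$$

These are compact convex subsets of $\operatorname{int}K$. Every point of $\operatorname{int}K$ lies in $E_k\subseteq D_k$ for all large $k$.

Take $x\in S_\lambda(D_k)$. Let $s\ge0$ be the largest number with $x+sd\in D_k$, and put $x_k=x+sd$. Lemmas 3.2(ii) and 3.3(i) show that $x_k\in S_\lambda(D_k)$. By the maximality of $s$, the point $x_k$ lies on the boundary of $D_k$ and belongs to $E_k+k^2d$. Hence

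$$x_k/k^2\to d,\tag{3.1}$$

and the normal cone $N_k$ of $D_k$ at $x_k$ contains a vector $\nu_k\neq0$.

The function $h_\lambda(x_k,\cdot)$ is finite and convex on $\operatorname{int}K$, and $x_k$ minimizes it over $D_k$. It therefore has a subgradient at $x_k$ that lies in $-N_k$. Lemma 2.4 gives a linear map $T_k:\operatorname{span}P\to\mathbb R^n$ such that $T_k\lambda\in-N_k$ and

$$h_\mu(x_k,y)\ge\langle T_k\mu,y-x_k\rangle,\quad\forall\mu\in P,\ \forall y\in D_k.$$

Consequently,

$$\mu\in P,\quad T_k\mu\in-N_k\quad\Longrightarrow\quad x_k\in S_\mu(D_k).\tag{3.2}$$

Let $L=\operatorname{span}(P-P)$, so that $\dim L=m$.

(i) Since $m>n-1$, the map $L\to\mathbb R^n/\mathbb R\nu_k$ induced by $T_k$ has a nonzero vector $v_k$ in its kernel. Changing its sign if necessary, we have $T_kv_k\in-\mathbb R_+\nu_k$. Choose $s_k>0$ with $\mu_k=\lambda+s_kv_k\in\operatorname{rbd}P$. Then $T_k\mu_k\in-N_k$, so $x_k\in S_{\mu_k}(D_k)$ by (3.2). The sequence $\mu_k$ has a cluster point $\mu$ in the compact set $\operatorname{rbd}P$. By (3.1) and Lemma 3.3(ii), $\mu\in B_d$.

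(ii) Since $m>n$, there are unit vectors $v_k\in L$ with $T_kv_k=0$. Along a subsequence, they converge to a unit vector $v\in L$. As $\lambda\in\operatorname{ri}P$, there is $\varepsilon>0$, independent of $k$, with $\lambda\pm\varepsilon v_k\in P$. By (3.2), $x_k\in S_{\lambda\pm\varepsilon v_k}(D_k)$ for both signs. Now (3.1) and Lemma 3.3(ii) give $\lambda\pm\varepsilon v\in B_d$. $\square$

**Theorem 3.5.** *If Assumption 3.1 holds, then*

$$R_1=\bigcup_{\lambda\in B}R_1^\lambda=\bigcup_{\lambda\in B^{(n-1)}}R_1^\lambda.$$

*Proof.* Weights are positive on $\operatorname{int}C$, so $R_1^\lambda\subseteq R_1$ for every $\lambda\in B$. All three sets contain $0$. It remains to show that $B_d$ meets $B^{(n-1)}$ whenever $d\in R_1\setminus\{0\}$.

We first prove that $B_d\ne\emptyset$. Fix $k\ge1$ and define

$$\Phi(y)=\{y'\in K_k:h(y+k^2d,y')\in-\operatorname{int}C\},\qquad y\in K_k.$$

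This mapping has the convexity and openness properties required in Lemma 2.5. Suppose that $y\in\Phi(y)$, and put $x=y+k^2d$. Since $x$ is the midpoint of $y$ and $x+k^2d$, convexity gives

$$h(x,y)+h(x,x+k^2d)\in C.$$

Thus $h(x,x+k^2d)\in\operatorname{int}C$, contrary to $d\in R_1$.

Lemma 2.5 therefore gives $y_k\in K_k$ with $\Phi(y_k)=\emptyset$. Put $x_k=y_k+k^2d$. By Lemma 3.2(i), there is $\lambda_k\in B$ with $h_{\lambda_k}(x_k,\cdot)\ge0$ on $K_k$. Since $x_k/k^2\to d$, Lemma 3.3(ii) shows that every cluster point of $\lambda_k$ belongs to $B_d$.

By the Krein–Milman theorem, $B_d$ has an extreme point $\lambda$. Suppose that $L(\lambda)$ contains independent vectors $v_1,\dots,v_{n+1}$. For small $\varepsilon$, the polytope $P=\operatorname{co}\{\lambda\pm\varepsilon v_i:1\le i\le n+1\}$ lies in $B$, has dimension $n+1$, and contains $\lambda$ in its relative interior. This contradicts Lemma 3.4(ii). Hence $\dim L(\lambda)\le n$.

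If $\dim L(\lambda)\le n-1$, we are done. Otherwise, Lemma 3.4(i) with $P=F(\lambda)$ gives $\mu\in B_d\cap\operatorname{rbd}F(\lambda)$, and $\mu\in B^{(n-1)}$ by Lemma 2.3(ii). $\square$

### 3.2. Characterizations with the weights of the skeleton

The coercivity condition used in [12] is the following.

**(C)** There is $r>0$ such that each $x\in K\setminus K_r$ admits $y\in K_r$ with $h(x,y)\in-\operatorname{int}C$.

It persists when the ball is enlarged, so it does not depend on our choice of origin and norm.

**Theorem 3.6.** *If Assumption 3.1 holds, then the following statements are equivalent:*

(i) *$\bar X$ is nonempty and compact;*

(ii) *$\bar X_\lambda$ is nonempty and compact for every $\lambda\in B^{(n-1)}$;*

(iii) *$\bar X_\lambda$ is nonempty and compact for every $\lambda\in B$;*

(iv) *$R_1=\{0\}$;*

(v) *condition (C) holds.*

*Proof.* Statements (ii), (iii) and (iv) are equivalent by Theorem 3.5 and Lemma 3.3(iii).

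(iv)⇒(v). Suppose that (C) fails. By Lemma 3.2(i), there are $x_k\in K$ with $\|x_k\|>k$ and $\lambda_k\in B$ with $h_{\lambda_k}(x_k,\cdot)\ge0$ on $K_k$. Along a subsequence, $x_k/\|x_k\|\to d\ne0$. Lemma 3.3(ii) gives $d\in R_1^\lambda\subseteq R_1$ for some $\lambda\in B$, contrary to (iv).

(v)⇒(i). The set $\bar X$ is closed by continuity, and (C) gives $\bar X\subseteq K_r$. Take any $\lambda\in B$ and $x\in S_\lambda(K_{r+1})$. Condition (C) forces $\|x\|\le r$. Thus $x$ is a local, and hence global, minimizer of the convex function $h_\lambda(x,\cdot)$ on $K$. So $x\in\bar X_\lambda\subseteq\bar X$.

(i)⇒(iii). We use the connectedness argument of [6, 8, 14]. The set $G=\{\lambda\in B:\bar X_\lambda\ne\emptyset\}$ is nonempty by Lemma 3.2(i). It is closed, being the projection of the compact set

$$\{(\lambda,x)\in B\times\bar X:x\in\bar X_\lambda\}.$$

Every $\bar X_\lambda$ is compact, so Lemma 3.3(iii) shows that $B\setminus G$ is the projection of the compact set

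$$\{(\lambda,d)\in B\times\mathbb R^n:\|d\|=1,\ d\in R_1^\lambda\}.$$

Thus $B\setminus G$ is closed as well. Since $B$ is connected, $G=B$. $\square$

*Remark 3.7.*

(a) Compared with [12, Theorem 3.6 and Corollaries 3.10, 3.15], Theorem 3.6 replaces $B$ by $B^{(n-1)}$ and needs no side condition. Under Assumption 3.1, it also makes all four statements of [12, Theorem 3.17] equivalent.

(b) Theorem 3.5 turns the inclusion of [12, Theorem 3.7(i)] into an equality. The strict inclusion in [12, Example 3.9] does not conflict with this. There, for $\lambda=(0,1)$, one has $h_\lambda(2,0)=0<h_\lambda(0,2)$, so Assumption 3.1(iii) fails.

(c) According to [12, Example 3.12 and Remark 3.13], the bifunction $h(x,y)=(y-x)(x^2,1)$ on $K=\mathbb R_+$ satisfies (i) but neither (iii) nor (v). That computation is incorrect. One has $\bar X_\lambda=\{0\}$ for every weight, and $h(x,0)\in-\operatorname{int}\mathbb R^2_+$ for every $x>0$.

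Assumption 3.1(iii) cannot be weakened to $C$-pseudomonotonicity, that is, to the implication $h(x,y)\notin-\operatorname{int}C\Rightarrow h(y,x)\notin\operatorname{int}C$.

**Example 3.8.** Let $K=\mathbb R_+$, $C=\mathbb R^2_+$ and $h(x,y)=(y-x)(-x,x^2)$. No value of $h$ lies in $\pm\operatorname{int}C$. Hence $h$ is $C$-pseudomonotone and $\bar X=K$ is unbounded. For $\lambda=(t,1-t)$, however, $\bar X_\lambda=\{0,t/(1-t)\}$ if $t<1$, and $\bar X_\lambda=\{0\}$ if $t=1$.

### 3.3. Minimality of the skeleton

We now show that any prescribed weight of $B^{(n-1)}$ can be the only weight at which the test fails. The next lemma allows its face to be non-exposed.

**Lemma 3.9.** *Let $Y$ be separable, let $\lambda_0\in B$ satisfy $\dim L(\lambda_0)<\infty$, and put $F=F(\lambda_0)$. There is a continuous $g:\mathbb R\to Y$ such that, for every $\lambda\in B$, the function $g_\lambda=\lambda\circ g$ is nondecreasing and*

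$$\lim_{s\to-\infty}g_\lambda(s)=-\infty,\qquad\lim_{s\to+\infty}g_\lambda(s)=\begin{cases}0,&\lambda\in F,\\+\infty,&\lambda\notin F.\end{cases}$$

*Proof.* We first find $c_j\in C$, $j\ge1$, such that $\sum_j\lambda(c_j)$ is finite on $F$ and infinite on $B\setminus F$. If $F=B$, take $c_j=0$.

Otherwise, $B\setminus F$ is a nonempty, convex, relatively open subset of $B$, by Lemma 2.3. Each of its points has a compact convex neighborhood in $B$ that misses $F$. Since $Y$ is separable, $B$ is compact and metrizable, so a sequence of these neighborhoods covers $B\setminus F$. Let $Q_j$ be the convex hull of the first $j$ of them. The sets $Q_j$ are compact and convex, and they increase to $B\setminus F$.

By Lemma 2.3(i), the compact convex set $\lambda_0-2^{-j}Q_j$ is disjoint from the weak\*-closed cone $C^*$. Strict separation gives $c_j\in Y$ that is nonnegative on $C^*$ and negative on $\lambda_0-2^{-j}Q_j$. Thus $c_j\in C$ and

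$$0\le\lambda_0(c_j)<2^{-j}\min_{\mu\in Q_j}\mu(c_j).$$

Rescale $c_j$ so that this minimum equals $1$. Then $\sum_j\lambda(c_j)=\infty$ for $\lambda\in B\setminus F$. For $\lambda\in F$, Lemma 2.3(i) gives $\theta>0$ with $0\le\lambda(c_j)\le\lambda_0(c_j)/\theta\le2^{-j}/\theta$, so the series converges.

The sum of the series is a linear functional on $\operatorname{span}F$. Every linear functional on a finite-dimensional subspace of $Y^*$ is evaluation at a point of $Y$. Hence some $b\in Y$ satisfies $\lambda(b)=\sum_j\lambda(c_j)$ for all $\lambda\in F$. With $\vartheta(t)=\min\{1,\max\{0,t\}\}$, define

$$g(s)=\min\{s,0\}\,e-b+\sum_{j\ge1}\vartheta(s-j)c_j.$$

The sum is locally finite, and $g$ has the required properties. $\square$

The construction below combines $g$ with a skew-symmetric term. Skew-symmetric operators are a familiar source of examples in this subject; see [8, 14].

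**Theorem 3.10.** *Let $K$ be an unbounded closed convex set of dimension $n$, let $Y$ be separable, and let $\lambda_0\in B^{(n-1)}$. There is a $C$-monotone $h$ satisfying Assumption 3.1, with every $h(x,\cdot)$ affine, such that $\bar X_\lambda$ is nonempty and compact for all $\lambda\in B\setminus\{\lambda_0\}$, while $\bar X$ is empty or unbounded.*

*Proof.* Choose a unit vector $d\in K^\infty$ and orthonormal coordinates $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $d=(1,0)$. Let $F$ and $g$ be as in Lemma 3.9.

We have $\operatorname{span}F=\mathbb R\lambda_0\oplus L(\lambda_0)$ and $\dim L(\lambda_0)\le n-1$. So there is a linear map from $\operatorname{span}F$ to $\mathbb R^{n-1}$ with kernel $\mathbb R\lambda_0$. Represent its coordinates by $b_1,\dots,b_{n-1}\in Y$, and put

$$a(\lambda)=(\lambda(b_1),\dots,\lambda(b_{n-1}))\quad(\lambda\in B),\qquad p(z)=\sum_{i=1}^{n-1}z_ib_i.$$

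Then $\lambda_0$ is the only zero of $a$ in $F$. When $n=1$, all terms involving $z$ are absent.

For $x=(s,z)$ and $x'=(s',z')$, define

$$h(x,x')=(s'-s)\big(g(s)+p(z)\big)-s\,p(z'-z)+\langle z,z'-z\rangle e.$$

This mapping is continuous, vanishes on the diagonal and is affine in $x'$. Moreover,

$$h(x,x')+h(x',x)=-(s'-s)\big(g(s')-g(s)\big)-\|z'-z\|^2e\in-C.$$

So $h$ is $C$-monotone and satisfies Assumption 3.1.

A vector $u=(\sigma,w)\in K^\infty$ belongs to $R_1^\lambda$ exactly when

$$\sigma\big(g_\lambda(s)+\langle a(\lambda),z\rangle\big)-s\langle a(\lambda),w\rangle+\langle z,w\rangle\le0,\quad\forall(s,z)\in K.\tag{3.3}$$

At the points $\tau u\in K$, $\tau>0$, this reads

$$\sigma g_\lambda(\tau\sigma)+\tau\|w\|^2\le0.\tag{3.4}$$

Since $\sigma g_\lambda(\tau\sigma)\ge\sigma g_\lambda(0)$, letting $\tau\to\infty$ gives $w=0$. Since $g_\lambda(s)\to-\infty$ as $s\to-\infty$, it also gives $\sigma\ge0$. Hence $R_1^\lambda\ne\{0\}$ if and only if

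$$g_\lambda(s)+\langle a(\lambda),z\rangle\le0,\quad\forall(s,z)\in K.\tag{3.5}$$

Condition (3.5) holds for $\lambda_0$, because $a(\lambda_0)=0$ and $g_{\lambda_0}\le0$.

Let $\lambda\ne\lambda_0$. Since $0\in\operatorname{int}K$ and $d\in K^\infty$, there is $\varepsilon>0$ such that $(s,\varepsilon a(\lambda))\in K$ for all $s\ge0$. Along this ray, the left side of (3.5) tends to $+\infty$ if $\lambda\notin F$, and to $\varepsilon\|a(\lambda)\|^2>0$ if $\lambda\in F$. So (3.5) fails.

Thus $R_1^\lambda\ne\{0\}$ precisely for $\lambda=\lambda_0$. Lemma 3.3(iii) and Theorem 3.6 complete the proof. $\square$

For fixed $K$ and $C$, call $\Lambda\subseteq B$ a *test set* if the following holds for every $h$ satisfying Assumption 3.1: whenever $\bar X_\lambda$ is nonempty and compact for all $\lambda\in\Lambda$, so is $\bar X$. Theorems 3.6 and 3.10 determine all test sets.

**Corollary 3.11.** *Let $K$ be an unbounded closed convex set of dimension $n$, and let $Y$ be separable. Then $\Lambda\subseteq B$ is a test set if and only if $\Lambda\supseteq B^{(n-1)}$. The answer is unchanged if only $C$-monotone vector variational inequalities are admitted.*

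*Remark 3.12.*

(a) Suppose that $F(\lambda_0)=\{\lambda\in B:\lambda(c)=0\}$ for some $c\in C$. This always holds for polyhedral cones in $\mathbb R^m$. One may then take $g(s)=sc$ in Theorem 3.10, which gives a monotone *affine* vector variational inequality. Indeed, (3.4) gives $w=0$, and also $\sigma=0$ if $\lambda\notin F$. For $\lambda\in F$ and $w=0$, condition (3.3) is equivalent to $\sigma a(\lambda)=0$.

(b) Separability cannot be dropped from Corollary 3.11. Let $Y$ be the space of continuous functions on the ordinal interval $[0,\omega_1]$, ordered pointwise, with $e\equiv1$. Each such function is constant on a tail $[\alpha,\omega_1]$ with $\alpha<\omega_1$, and $h(K\times K)$ is separable. Hence the Dirac weights $\delta_{\omega_1}$ and $\delta_\alpha$ give the same scalarization for some $\alpha<\omega_1$. So $B\setminus\{\delta_{\omega_1}\}$ is a test set that omits an extreme point.

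## 4. Applications

### 4.1. Particular ordering cones

For the usual cones, the skeleton can be written down explicitly.

**Corollary 4.1.** *Suppose that Assumption 3.1 holds. In each case below, $\bar X$ is nonempty and compact if and only if $\bar X_\lambda$ is nonempty and compact for all the listed weights.*

(i) *For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$: the probability vectors with at most $n$ nonzero entries.*

(ii) *For the space of continuous functions on a compact Hausdorff space $\Omega$, ordered pointwise, and $e\equiv1$: the probability measures supported on at most $n$ points.*

(iii) *For the cone of positive semidefinite real symmetric matrices and $e=I$: the positive semidefinite matrices of trace one whose rank $r$ satisfies $r(r+1)/2\le n$.*

*Proof.* We identify $B^{(n-1)}$ and apply Theorem 3.6. Case (i) is a special case of (ii).

In (ii), $B$ consists of the Radon probability measures. If $\lambda$ is supported on exactly $p$ points, then $\dim L(\lambda)=p-1$. If its support has more than $n$ points, partition $\Omega$ into $n+1$ Borel sets of positive measure. Reweighting these sets shows that $\dim L(\lambda)\ge n$.

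In (iii), $L(\lambda)$ consists of the symmetric matrices of trace zero whose range lies in the range of $\lambda$. Its dimension is $r(r+1)/2-1$. $\square$

The count in (iii) is the one behind the rank bounds of semidefinite programming [10]. In particular, weights of rank one suffice when $n\le2$.

### 4.2. Problems with a potential part

For monotone problems, only the variables that enter the non-potential part need to be counted.

**Theorem 4.2.** *Let $K$ satisfy Assumption 3.1(i), let $A:X\to\mathbb R^k$ be linear with $k\ge1$, and put $K'=\operatorname{cl}A(K)$. Suppose that*

$$h(x,y)=f(y)-f(x)+q(Ax,Ay).$$

*Here $f:K\to Y$ is continuous and $C$-convex. The mapping $q:K'\times K'\to Y$ is continuous, $C$-monotone, zero on the diagonal and $C$-convex in its second argument. Then Theorems 3.5 and 3.6 hold with $B^{(k-1)}$ in place of $B^{(n-1)}$.*

*Proof.* The mapping $h$ is $C$-monotone and satisfies Assumption 3.1. It suffices to show that every nonempty $B_d$, $d\in K^\infty\setminus\{0\}$, meets $B^{(k-1)}$.

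Fix $y_0\in K$, write $s^+=\max\{s,0\}$, and put

$$\gamma(s)=f(y_0+(s^++1)d)-f(y_0+s^+d).$$

For $\lambda\in B$, the function $\lambda\circ\gamma$ is continuous and nondecreasing. Let $\alpha(\lambda)\in(-\infty,+\infty]$ be its limit at $+\infty$. The asymptotic slope of a closed convex function does not depend on the base point [11, Theorem 8.5]. Hence

$$\alpha(\lambda)=\lim_{t\to\infty}\lambda\big(f(y+td)-f(y)\big)/t,\quad\forall y\in K.$$

Put $u=Ad\in(K')^\infty$ and $q_\lambda=\lambda\circ q$. The function $\beta_\lambda(z)=\sup_{t>0}q_\lambda(z,z+tu)/t$ is lower semicontinuous on $K'$. Since the difference quotients are nondecreasing in $t$, we have $\lambda\in B_d$ if and only if

$$\alpha(\lambda)+\beta_\lambda(z)\le0,\quad\forall z\in K'.\tag{4.1}$$

If $u=0$, then $B_d=\{\lambda\in B:\alpha(\lambda)\le0\}$. The function $\alpha$ is affine and lower semicontinuous. Its minimizers form a nonempty closed face of $B$ contained in $B_d$. This face contains an extreme point of $B$.

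If $u\ne0$, choose a linear functional $\ell$ on $\mathbb R^k$ with $\ell(u)=1$, and define

$$\tilde q(z,z')=\ell(z'-z)\,\gamma(\ell(z))+q(z,z').$$

This bifunction is $C$-monotone and satisfies Assumption 3.1 on $K'$, where $1\le\dim K'\le k$. The vector $u$ lies in its cone $R_1^\lambda$ if and only if

$$\lambda(\gamma(\ell(z)))+\beta_\lambda(z)\le0,\quad\forall z\in K'.\tag{4.2}$$

Since $\lambda\circ\gamma\le\alpha(\lambda)$, (4.1) implies (4.2). Conversely, let $z\in K'$, $s>0$ and $w=z+su$. Convexity and monotonicity give

$$q_\lambda(w,w+su)\ge-q_\lambda(w,z)\ge q_\lambda(z,w).$$

So (4.2) at $w$ yields $\lambda(\gamma(\ell(z)+s))+q_\lambda(z,z+su)/s\le0$. Letting $s\to\infty$ gives (4.1).

Thus $B_d$ is the set $B_u$ formed with $\tilde q$. By Theorem 3.5 applied to $\tilde q$, it meets $B^{(k-1)}$. $\square$

With $q=0$ and $k=1$, only extreme weights remain. For $C=\mathbb R^m_+$, this special case is Deng's theorem [3].

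### 4.3. Stability and connectedness

The test on the skeleton also suffices for the stability of the solution set of (VEP). In [12, Theorem 4.4], all weights are tested for this purpose.

**Theorem 4.3.** *Let $Z$ be a metric space and let $h:Z\times K\times K\to Y$ be continuous. Suppose that each $h(z,\cdot,\cdot)$ satisfies Assumption 3.1. If $\bar X_\lambda(z_0)$ is nonempty and compact for every $\lambda\in B^{(n-1)}$, then $\bar X(z)$ is nonempty, compact and connected for all $z$ near $z_0$.*

*Proof.* Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. The set

$$\{(z,\lambda,d)\in Z\times B\times\mathbb S:d\in R_1^\lambda(z)\}$$

is closed. Since $B\times\mathbb S$ is compact, its projection to $Z$ is closed. By Theorem 3.6, this projection misses $z_0$.

Let $z$ lie outside it. By Lemma 3.3(iii) and Theorem 3.6, $\bar X(z)$ and all the sets $\bar X_\lambda(z)$ are nonempty and compact. The compact set $\Gamma=\{(\lambda,x):x\in\bar X_\lambda(z)\}$ projects onto the connected set $B$. This projection is a closed map with convex fibers, by Lemma 3.2(ii). Hence $\Gamma$ is connected, and so is its image $\bar X(z)$. $\square$
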